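# A short proof of noise-to-state stability for distributed convex optimization of nonlinear agents over a balanced digraph, with corrected gain conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Wang, Wu and Wang (2022) gave a matrix criterion for the exponential noise-to-state stability, in the second moment, of a distributed optimization algorithm. We show that their theorem is false as printed: a six-agent system satisfies the criterion, yet no choice of gains makes it stable. We then give a short proof of the same conclusion under corrected conditions. The setting is theirs: strongly convex costs with Lipschitz gradients, agents of linear growth with stable internal dynamics, bounded noise coefficients, and a strongly connected weight-balanced digraph. Two scalar inequalities suffice. The first follows from one $2\times2$ block of the printed matrix, provided that its constants come from the growth bound and the agents are suitably numbered. The second limits the asymmetry of the graph and is automatic for undirected graphs. We also prove the theorem with its matrix recomputed, which needs none of these provisos.

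**Keywords** distributed optimization, random differential equations, noise-to-state exponential stability, small gain

## 1 Introduction

In distributed optimization, $n$ agents exchange information with their neighbors in order to solve

$$\min_{x\in\mathbb R}\ \sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ knows $f_i$. Wang and Elia [2] proposed a proportional-integral flow for this problem. Gharesifard and Cortés [3] showed that it can fail on weight-balanced digraphs, and restored convergence with an extra gain. Later work treats discrete-time communication [4], white noise [5], nonlinear agents [6], and input-to-state stability in discrete time [7]. Recently, Li, Antsaklis and Lin [8] analyzed the flow for single integrators by dissipativity.

Wang, Wang, Wu and Wang [1] consider nonlinear agents driven by noise of bounded mean power. Their Theorem 1 derives exponential noise-to-state (NOS) stability from a block matrix inequality. The proof triangularizes the Laplacian, uses stopping times and existence results from [10], and exchanges differentiation with expectation. We know of no other proof or correction.

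That theorem cannot be proved as printed, because it is false. The contributions of this paper, all under the standing assumptions of Section 2, are as follows.

- First, we obtain the conclusion of [1] from two scalar inequalities, by a short self-contained proof (Theorem 1).
- Second, we recover the theorem of [1] in two corrected forms (Theorem 2). One keeps the printed matrix and adds a graph condition, which is automatic for undirected graphs. It also fixes how the constants are chosen and how the agents are numbered. The other recomputes the matrix and adds no hypothesis.
- Third, we show that on every admissible digraph explicit stabilizing gains exist once all costs are multiplied by a large common constant (Corollary 1).
- Finally, we give counterexamples showing that the printed criterion needs correction (Section 5).

## 2 Preliminaries and problem formulation

### 2.1 Notations and preliminaries

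We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $1^\perp$ for the subspace orthogonal to $1_n=(1,\dots,1)^{\mathrm T}$. Matrix inequalities refer to the associated quadratic forms. A star in a block matrix stands for the transpose of the opposite block.

### 2.2 Graph theory

**Assumption 1.** The digraph has $n\ge2$ nodes and is strongly connected and weight-balanced.

Its Laplacian $L$ then satisfies $L1_n=L^{\mathrm T}1_n=0$, and $L_s=(L+L^{\mathrm T})/2$ is positive definite on $1^\perp$. Let $\lambda>0$ be the least eigenvalue of $L_s$ on that subspace. Define there the skew-symmetric operator $K$ and the number $s$ by

$$K=L_s^{-1/2}(L-L_s)L_s^{-1/2},\qquad s=\frac{\|K\|^2}{1+\|K\|^2}\in[0,1).$$

Thus $s=0$ exactly when $L=L^{\mathrm T}$. In the language of [9], $s$ is the squared sine of the largest phase of $L$.

### 2.3 Problem formulation

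Without noise, the agents and the algorithm of [1] are

$$\begin{gathered}\dot z_i=g_{i1}(z_i,x_i),\qquad \dot x_i=g_{i2}(z_i,x_i)+\dot\varsigma_i+\varsigma_i,\\ \dot q=\chi\xi Lx,\qquad \dot\varsigma=-\chi\nabla f(x)-\xi L(x+q).\end{gathered}\tag{2}$$

Here $\chi,\xi>0$ are the gains, and $\nabla f(x)$ has entries $f_i'(x_i)$. We suppress the constant uncertain parameter of [1]. Each equation is perturbed by finitely many terms $\varphi_k(\text{state},t)\,\sigma_k(t)$, and $\sigma$ collects the processes $\sigma_k$.

**Assumption 2.** Each $f_i$ is $\varpi$-strongly convex, and $f_i'$ is $\bar\nu$-Lipschitz.

**Assumption 3.** Each $\varphi_k$ is measurable, uniformly bounded, and Lipschitz in the state. The process $\sigma$ is measurable and piecewise continuous, and $\sup_t\mathrm E|\sigma(t)|^2<\infty$.

Let $x^*$ solve (1), and suppose that $g_{i1}(z_i^*,x^*)=0$ has a unique solution $z_i^*$. Put $\varsigma_i^*=-g_{i2}(z_i^*,x^*)$. Since $\nabla f(x^*1_n)\in1^\perp$, there is $q^*$ with $\xi Lq^*=-\chi\nabla f(x^*1_n)$. These values form an equilibrium of (2).

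From now on, $z$ and $x$ denote deviations from this equilibrium, and $q$ denotes the projection of $q-q^*$ onto $1^\perp$. Let $\bar g_{i1}$, $g_i$ and $h_i$ be the deviations of $g_{i1}$, $g_{i2}$ and $f_i'$. With $\eta=\varsigma-\varsigma^*-x$ and $G=g+x+\eta$, the error system is

$$\begin{aligned}\dot z_i&=\bar g_{i1}(z_i,x_i)+d_{0i}, &\dot x&=G-\chi h-\xi L(x+q)+d_1,\\ \dot q&=\chi\xi Lx+d_2, &\dot\eta&=-G+d_3.\end{aligned}\tag{3}$$

By Assumption 3, the noise terms satisfy $|d_k|\le C|\sigma|$ for a constant $C$. This is system (14) of [1], written without the orthogonal change of coordinates used there. We put $\zeta=(x,q,\eta)$ and $\psi=(z,\zeta)$. As in [1], the average of the original variable $q$ is not part of $\psi$.

**Assumption 4.** The functions $g_{i1},g_{i2}$ are locally Lipschitz, and there are $\alpha_i,\beta_i\ge0$ with

$$|g_i|\le\alpha_i|x_i|+\beta_i|z_i|.\tag{4}$$

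There are constants $\gamma_i,\hat\theta_i>0$ and $C^1$ functions $V_i(z_i)$, each lying between two positive multiples of $z_i^2$, such that along (3)

$$\dot V_i\le D_i+2|z_id_{0i}|,\qquad D_i:=\gamma_ix_i^2-\hat\theta_iz_i^2 .\tag{5}$$

The agents enter our first criterion through a single number,

$$T=1+\max_i(\alpha_i+\beta_ir_i),\qquad r_i=\sqrt{\gamma_i/\hat\theta_i}.$$

**Remark 1.** These are the hypotheses of [1], without its Assumption 5, a law of large numbers that we do not need. The bound (4) makes its Lipschitz hypothesis explicit; its inequality (20) forces a bound of this form.

In passing to (3), [1] subtracts from each noise coefficient its value at the equilibrium. Our proofs also apply without that subtraction, provided that $|V_i'(z_i)|\le C|z_i|$.

## 3 Noise-to-state exponential stability analysis

**Definition 1** (cf. [1,10]). System (3) is *exponentially NOS stable in the second moment* if its solutions exist for all $t\ge t_0$ and there are $k_1,k_2,k_3>0$ such that, for every deterministic initial state,

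$$\mathrm E|\psi(t)|^2\le k_1\mathrm e^{-k_2(t-t_0)}|\psi(t_0)|^2+k_3\sup_{t_0\le\tau\le t}\mathrm E|\sigma(\tau)|^2 .\tag{6}$$

In particular, (6) bounds the mean square distance of the agents' outputs from the optimizer.

The following lemma disposes of the noise. It is the usual input-to-state Lyapunov estimate [11], applied to each sample path. For a function $W(\zeta)$, we write $\dot W$ for its derivative along (3) with the noise terms deleted.

**Lemma 1.** Let Assumptions 1–4 hold. Suppose that a positive definite quadratic form $W(\zeta)$ and constants $p_i\ge0$, $c>0$ satisfy

$$\dot W+\sum_ip_iD_i\le-c|\zeta|^2\quad\text{for all }\psi.\tag{7}$$

Then (3) is exponentially NOS stable in the second moment.

*Proof.* Put $\delta=c/(2\max_i\gamma_i)$ and $V=W+\sum_i(p_i+\delta)V_i$. Then $V$ lies between two positive multiples of $|\psi|^2$.

Fix a sample path. The perturbed system is an ordinary differential equation, locally Lipschitz in the state, so it has a unique maximal solution. By (5), (7) and Young's inequality, almost everywhere along this solution,

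$$\frac{\mathrm dV}{\mathrm dt}\le-\frac c2|\zeta|^2-\delta\sum_i\hat\theta_iz_i^2+C'|\psi||\sigma|\le-aV+b|\sigma|^2,$$

where $C',a,b>0$ are deterministic. Hence

$$V(t)\le\mathrm e^{-a(t-t_0)}V(t_0)+b\int_{t_0}^t\mathrm e^{-a(t-\tau)}|\sigma(\tau)|^2\,\mathrm d\tau .$$

So $\psi$ stays bounded on bounded intervals. The same holds for the omitted average of $q$, whose derivative is $O(|\sigma|)$. The solution is therefore global. Taking expectations and using Tonelli's theorem gives (6). ∎

**Theorem 1.** Under Assumptions 1–4, system (3) is exponentially NOS stable in the second moment if

$$\chi\varpi>T\tag{8}$$

and

$$\chi s\Big(4+\frac{2\bar\nu}{\xi\lambda}\Big)<1 .\tag{9}$$

For an undirected graph, (8) alone suffices, for every $\xi>0$.

*Proof.* We use only (8), (9) and $\|K\|^2\le s/(1-s)$. If $s=0$, we may therefore replace it by a small positive number. Take

$$W=|x|^2+4s\,x^{\mathrm T}q+\frac{|q|^2}{\chi}+\frac{|\eta|^2}{T},\qquad p_i=\frac{\beta_i}{r_i\hat\theta_i}.$$

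The form $W$ is positive definite because $4s^2\chi<1$. With $y=x+2sq$,

$$\dot W=2\Big(y-\frac\eta T\Big)^{\mathrm T}G-2\chi\,y^{\mathrm T}h-2\xi R,\qquad R=y^{\mathrm T}L(x+q)-(2s\chi x+q)^{\mathrm T}Lx .$$

We estimate the three terms in turn.

*The agents.* By (4) and the Cauchy–Schwarz inequality,

$$(x_i+g_i)^2\le T\big[(1+\alpha_i)x_i^2+\beta_iz_i^2/r_i\big].$$

Since $p_iD_i=\beta_ir_ix_i^2-\beta_iz_i^2/r_i$, it follows that $|x+g|^2/T+\sum_ip_iD_i\le T|x|^2$. Moreover,

$$-2\eta^{\mathrm T}G=|x+g|^2-|G|^2-|\eta|^2,\qquad 2y^{\mathrm T}G\le T|y|^2+|G|^2/T.$$

Therefore

$$2\Big(y-\frac\eta T\Big)^{\mathrm T}G+\sum_ip_iD_i\le T(|x|^2+|y|^2)-\frac{|\eta|^2}{T}.\tag{10}$$

*The costs.* By Assumption 2, $h_i=H_ix_i$ with $\varpi\le H_i\le\bar\nu$. Hence

$$-2y^{\mathrm T}h=\sum_iH_i\big[(y_i-x_i)^2-x_i^2-y_i^2\big]\le4s^2\bar\nu|q|^2-\varpi(|x|^2+|y|^2).\tag{11}$$

*The graph.* Put $X=L_s^{1/2}x$ and $Y=L_s^{1/2}q$. Then $x^{\mathrm T}Lq=X^{\mathrm T}(I+K)Y$ and $q^{\mathrm T}Lx=X^{\mathrm T}(I-K)Y$, so

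$$R=(1-2s\chi)|X|^2+2X^{\mathrm T}\big(sY+(1-s)KY\big)+2s|Y|^2 .$$

Since $Y\perp KY$, we have $|sY+(1-s)KY|^2\le\big(s^2+s(1-s)\big)|Y|^2=s|Y|^2$. Minimizing over $X$ and using $4s\chi<1$ gives

$$R\ge\Big(2s-\frac{s}{1-2s\chi}\Big)|Y|^2\ge s(1-4s\chi)\lambda|q|^2.\tag{12}$$

Combining (10)–(12), we obtain

$$\dot W+\sum_ip_iD_i\le-(\chi\varpi-T)(|x|^2+|y|^2)-\frac{|\eta|^2}{T}-2s\big[\xi\lambda(1-4s\chi)-2s\chi\bar\nu\big]|q|^2 .$$

By (8) and (9), the right side is negative definite in $\zeta$. Lemma 1 completes the proof. ∎

**Remark 2.** The proof compares with earlier work as follows.

(1) Unlike the proof in [1], it needs no triangularization, block matrix, stopping time, or differentiation of an expectation.

(2) Condition (8) is a small-gain condition, and adding weighted Lyapunov functions of subsystems is a standard way to use one; see [11,12].

(3) A cross term $x^{\mathrm T}q$ already appears in [3] and [8]. In our scaling, the gain condition of [8] reads $4\chi<1$. Here the cross term is matched to the asymmetry $s$, so the restriction disappears for undirected graphs.

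## 4 Applications to the matrix criterion and to average consensus

We first state the criterion of [1]. It is homogeneous in the weights $l_1,l_2,p_i$ used there, so we set $l_1=1$ and $l_2=\ell>0$. It involves positive constants $c_1,\dots,c_4,p_1,\dots,p_n$ such that, for all $\psi$ and all $i$,

$$\big((1+\chi)x+q-\eta\big)^{\mathrm T}g\le c_1|x|^2+c_2|\eta|^2+c_3|q|^2+c_4|z|^2,\qquad p_i\hat\theta_i>c_4 .\tag{13}$$

Put

$$A=\chi(1+\chi+\ell)\varpi-\tfrac14\chi(1+\ell)\bar\nu^2-1-\chi-c_1,\qquad B=1-c_2-\chi\ell .$$

Let $J$ represent $L$ in an orthonormal basis of $1^\perp$. (In [1], $J$ is taken to be triangular, which over the reals requires a real spectrum.) Let $\Delta=\operatorname{diag}(p_2\gamma_2,\dots,p_n\gamma_n)$. After a permutation, the matrix $\Omega^*$ in [1, (15)] has the two diagonal blocks

$$\Omega_0=\begin{bmatrix}p_1\gamma_1-A&\frac12\\ *&-B\end{bmatrix},$$

$$\Omega_\perp=\begin{bmatrix}\Delta-AI-(\xi\ell+\chi)J&\frac12I-\xi(\chi+\ell)J&\frac\chi2I-\frac{\xi\ell}2J\\ *&(c_3+\chi)I-\xi J&\frac12I-\frac{\xi\ell}2J\\ *&*&-BI\end{bmatrix}.$$

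The *printed criterion* consists of (13), $\Omega_0<0$ and $\Omega_\perp<0$. Theorem 1 of [1] asserts that it implies (6).

When the derivative in [1] is recomputed, its Lyapunov function and its estimates lead instead to the quadratic form

$$F(\zeta)=\sum_i(p_i\gamma_i-A)x_i^2+(c_3+\chi)|q|^2-B|\eta|^2+\chi x^{\mathrm T}\eta+q^{\mathrm T}(x+\eta)-\xi R_1,$$

where

$$R_1=x^{\mathrm T}Lx+\chi x^{\mathrm T}Lq+q^{\mathrm T}(L^{\mathrm T}-L)x+q^{\mathrm T}Lq+\ell(x+\eta)^{\mathrm T}L(x+q).$$

Among other differences, the printed matrix has $\chi J$ in place of $\xi J$ in the first block of $\Omega_\perp$, and it omits the term in $L^{\mathrm T}-L$. It also treats $\operatorname{diag}(p_i\gamma_i)$ as unchanged by the change of coordinates.

**Theorem 2.** Let Assumptions 1–4 and (13) hold. Then (3) is exponentially NOS stable in the second moment in each of the following cases.

(a) *Printed matrix.* We have $\Omega_0<0$, and (9) holds, as it always does for an undirected graph. In addition, the agents are numbered so that $r_1=\max_ir_i$, and (13) holds for every vector $g$ allowed by (4).

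(b) *Recomputed matrix.* The form $F$ is negative definite on $\mathbb R^n\times1^\perp\times\mathbb R^n$.

*Proof.* (a) By Theorem 1, it suffices to derive (8). Let $j$ attain the maximum in the definition of $T$, and let $e_j$ be the $j$th unit vector. Apply (13) with $x=e_j$, $z=r_je_j$, $g=(T-1)e_j$ and $q=\eta=0$. This gives

$$(1+\chi)(T-1)\le c_1+c_4r_1^2<c_1+p_1\gamma_1 .$$

From $\Omega_0<0$ we get $B>0$ and $A-p_1\gamma_1>1/(4B)\ge1-B>\chi\ell$. Since $\varpi-\bar\nu^2/4\le\bar\nu-\bar\nu^2/4\le1$, we also have

$$A\le(1+\chi)(\chi\varpi-1)-c_1+\chi\ell.$$

Hence $(1+\chi)(\chi\varpi-1)>c_1+p_1\gamma_1>(1+\chi)(T-1)$, which is (8).

(b) Take the quadratic form of [1], written without coordinates:

$$W=\tfrac{1+\chi}2|x|^2+x^{\mathrm T}q+\tfrac1\chi|q|^2+\tfrac12|\eta|^2+\tfrac\ell2|x+\eta|^2 .$$

It is positive definite, and (3) gives

$$\dot W=\big((1+\chi)x+q-\eta\big)^{\mathrm T}(g+x+\eta)-\chi\big((1+\chi+\ell)x+q+\ell\eta\big)^{\mathrm T}h-\xi R_1 .$$

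Now use (13), the bound $x^{\mathrm T}h\ge\varpi|x|^2$, and the bound $-v^{\mathrm T}h\le|v|^2+\bar\nu^2|x|^2/4$ for $v=q$ and $v=\eta$. The result is $\dot W+\sum_ip_iD_i\le F$, so Lemma 1 applies. ∎

**Remark 3.** Part (a) does not use $\Omega_\perp$ at all. Its last hypothesis holds whenever the constants $c_k$ are obtained from (4) by Young's inequality. We have not determined whether that hypothesis can be removed from (a). Part (b) does not need it.

**Corollary 1.** Under Assumptions 1–4, run the algorithm with the costs $kf_i$, where

$$k>\frac{4T}{\varpi},\qquad\chi=\frac14,\qquad\xi>\frac{k\bar\nu\|K\|^2}{2\lambda}.$$

Then the optimizer is unchanged and (6) holds. In particular, if $f_i(v)=\frac12(v-m_i)^2$, where $m_i$ is the initial output of agent $i$, then (6) holds around the average of the $m_i$.

*Proof.* Scaling the costs replaces $\varpi,\bar\nu$ by $k\varpi,k\bar\nu$ and changes neither $x^*$ nor $T$. The displayed conditions then become (8) and (9). In the last case, $x^*=\frac1n\sum_im_i$. ∎

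## 5 Counterexamples

In all three examples the noise is zero, the equilibrium is the origin, and $V_i=z_i^2$. All hypotheses of [1] hold. Every edge has weight $N$, and we write $J=NJ_0$.

We use two elementary facts. First, if $M>0$ and the lower right block of $\Omega$ is negative definite, then $\Omega-N\operatorname{diag}(M,0)<0$ for large $N$, by a Schur complement. Second, strict inequalities verified with some constants equal to zero persist when those constants are small and positive.

**Example 1 (the criterion holds, but no gains work).** Take the directed cycle on six nodes, with

$$f_i(v)=v^2,\qquad g_{i1}=-z_i,\qquad g_{i2}=2\tanh x_i-x_i .$$

Then $\varpi=\bar\nu=2$, $|g_i|\le|x_i|$ and $J_0\ge\frac12I$. We may take $\hat\theta_i=2$ and $\gamma_i=1$. Choose

$$\chi=2,\quad\xi=8/N,\quad c_1=5,\quad c_2=c_3=\tfrac14,\quad c_4=p_i=1 .$$

Young's inequality gives (13). At $\ell=0$ we have $A=2$ and $B=\frac34$, so $\Omega_0<0$. The last two block rows and columns of $\Omega_\perp$ form a negative definite matrix, because $(c_3+\chi)I-\xi J\le-\frac74I$ and $\frac74\cdot\frac34>\frac14$. The only block that depends on $N$ is the first, $-I-2NJ_0$. So the printed criterion holds for large $N$ and small $\ell>0$.

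Now let $\chi,\xi>0$ be arbitrary. We show that (6) fails.

Suppose first that $\chi<\frac12$. The subspace where $z=q=0$ and $x,\eta$ are multiples of $1_n$ is invariant. The linearization on it is

$$\dot x=(2-2\chi)x+\eta,\qquad\dot\eta=-2x-\eta.$$

Its trace $1-2\chi$ is positive, so the origin is unstable.

Suppose next that $\chi\ge\frac12$. The system differs by a bounded term from the linear system with $g=-x$. The matrix $\xi L$ has the eigenvalue $\mu=\omega\mathrm e^{\mathrm i\pi/3}$, where $\omega=\xi N$. So the roots $\rho_1,\rho_2$ of

$$\rho^2+(2\chi+\mu)\rho+\chi\mu^2$$

are eigenvalues of that linear system. If both had nonpositive real part, then

$$\frac{\chi\omega^2}{2}=-\operatorname{Re}(\rho_1\rho_2)\le\operatorname{Im}\rho_1\operatorname{Im}\rho_2\le\frac{(\operatorname{Im}\mu)^2}{4}=\frac{3\omega^2}{16},$$

which contradicts $\chi\ge\frac12$. So one root $\rho$ has positive real part.

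Let $u$ be the pairing of $\psi$ with a left eigenvector for $\rho$. Then $\dot u=\rho u+O(1)$, and $|u|$ grows exponentially whenever $|u(t_0)|$ is large. Hence (6) fails.

This refutes Theorem 1 of [1], whether it is read as a sufficient condition on given gains or as asserting that suitable gains exist.

**Example 2 (replacing $\chi J$ by $\xi J$ is not enough).** Take the directed cycle on four nodes, with $f_i(v)=1.7v^2$, $g_{i1}=-z_i$, $g_{i2}=0$ and $\chi=\xi=0.7$. Then (13) holds with arbitrarily small $c_k$ and $p_i$.

At $c_k=p_i=\ell=0$ we have $A=0.323$ and $B=1$, so $\Omega_0<0$. The matrix $J_0$ is normal, with eigenvalues $\mu\in\{1\pm\mathrm i,\,2\}$, and each satisfies $0.7|\mu|<\operatorname{Re}\mu$. Hence

$$M=\begin{bmatrix}J_0&0.7J_0\\ *&J_0\end{bmatrix}>0.$$

The part of $\Omega_\perp$ that depends on $N$ is $-0.7N\operatorname{diag}(M,0)$, and the last diagonal block is $-I$. So the printed criterion holds for large $N$.

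However, the system is linear, and its matrix divided by $\xi N$ converges as $N\to\infty$. The limit has the eigenvalue

$$\tfrac12(1+\mathrm i)\big(-1-\mathrm i\sqrt{4\chi-1}\big);$$

compare [3, Lemma 5.1]. Its real part is positive whenever $\chi>\frac12$, so the system is unstable for large $N$. Since $s=\frac12$ and $T=1$ here, the constant $4$ in (9) cannot be lowered.

**Example 3 (the numbering in Theorem 2(a) matters).** Take two nodes joined by an undirected edge, with $f_i(v)=v^2$, $g_{i1}=b_ix_i-z_i$, $g_{i2}=z_i$ and $b_1=1$. Then $\hat\theta_i=1$ and $\gamma_i=b_i^2$. Choose

$$\chi=2,\quad \xi=2/N,\quad c_1=\tfrac32,\quad c_2=c_3=\tfrac14,\quad c_4=\tfrac72,\quad p_i=4.$$

Then (13) holds, and $A=\frac{11}2$ at $\ell=0$. As in Example 1, for each $b_2>0$ the printed criterion holds for large $N$ and small $\ell$.

The dynamics do not depend on $N$. In the variable $\tilde z=z_2/\sqrt{b_2}$, the system matrix is $\sqrt{b_2}\,M_0+O(1)$, where $M_0$ represents $\dot{\tilde z}=x_2$, $\dot x_2=\tilde z$, $\dot\eta_2=-\tilde z$. Since $M_0$ has the eigenvalue $1$, the system is unstable for large $b_2$.

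## 6 Conclusion

The printed criterion of [1] does not imply stability. Under Assumptions 1–4, its conclusion follows from the scalar conditions (8) and (9), or from the recomputed matrix inequality. Each proof consists of one deterministic quadratic estimate, integrated along the sample paths. We do not claim that these conditions are necessary, and the exact set of stabilizing gains on a general balanced digraph is not determined here.
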